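\documentclass[11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,tikz,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Bias}{\mathsf{Bias}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The Sharp Threshold for Sampling with Inexact Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how light the tails of a score error must be for sampling from log-Sobolev targets with vanishing total variation bias. Under sub-Gaussian error of size $\eps$ and parameter $r$, the minimax bias is $1$ for $r<\frac12$ and $(\frac12+o(1))\eps$ for $r\ge\frac12$. Previously, sampling was known to be impossible for $r<\frac1{18}$ \cite{GTYZ26} and possible for $r\ge1$ \cite{YW26}. For bounds on a general moment $\E\,\Phi(|\text{error}|)$, the threshold lies strictly lower, at $\Phi(t)=\exp(\frac{t^2}2-O(t))$. Between the two thresholds there are assumptions under which sampling is possible but takes exponentially many queries.
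\end{abstract}

\section{Introduction}

A learned score is accurate only on average under its target, and may be badly wrong where the target has little mass. Gu, Tian, Yang, and Zhu \cite{GTYZ26} asked which guarantees of this kind are enough for sampling. We study the following form of their question.

\begin{problem}\label{prob:main}
Let $\pi$ be a log-smooth density on $\R^d$ satisfying a log-Sobolev inequality (LSI) with constant $1$, and let $s$ be an oracle approximating $s_\pi:=\nabla\log\pi$. For which functions $\Phi$ does the promise $\E_\pi\Phi(|s-s_\pi|)\le\Phi(\eps)$ allow sampling with $\TV$ error that vanishes as $\eps\to0$, uniformly in $\pi$?
\end{problem}

The central case is the sub-Gaussian assumption $\Phi(t)=e^{rt^2}-1$. Yang and Wibisono \cite{YW26} showed that $r=1$ suffices for the inexact Langevin dynamics, and that $r=9$ suffices for its discretization when $s$ is Lipschitz. The main theorem of \cite{GTYZ26} rules out $\TV$ error $\frac13$ for every algorithm when $r<\frac1{18}$, and also under $L^p$ or sub-Weibull error. It extends a lower bound of \cite{CCSW26} for Langevin dynamics. To our knowledge these are the best previous bounds.

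We solve Problem~\ref{prob:main} for every $\Phi$ that does not oscillate at infinity.

\begin{theorem}[Informal, see Theorem~\ref{thm:full}]\label{thm:main}
Write $\Phi(t)=\exp(\frac{t^2}2-g(t))$. If $g(t)/t\to\infty$, no algorithm has worst-case $\TV$ error below $1$, for any $\eps>0$. If $g(t)\le O(t)$, vanishing error is achievable. Polynomially many queries suffice if $g(t)\le O(1)$, and do not suffice if $g(t)/\log t\to\infty$. For sub-Gaussian error, the optimal bias is $1$ when $r<\frac12$ and $(\frac12+o(1))\eps$ when $r\ge\frac12$.
\end{theorem}

The hard example, shown in Figure~\ref{fig:example}, builds on the separated Gaussians of \cite{GTYZ26}. Their oracle interpolates between the two scores, while ours vanishes between the Gaussians. The matching upper bound comes from a rigidity property: when $g(t)\le O(t)$, every LSI distribution whose score fits $s$ well in $L^2$ is close to the true target.

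Theorem~\ref{thm:main} improves on \cite{GTYZ26,YW26} in three ways. First, it closes the gap in $r$, settles the endpoint, and gives the optimal bias on both sides, including its leading constant. Second, it covers general $\Phi$, where the critical sub-Gaussian assumption turns out to be stronger than necessary. Third, it separates the assumptions that make sampling possible from those that make it efficient.

The constant $\frac12$ also appears in work on exponential integrability. Under an LSI, Bobkov and G\"otze \cite{BG99} bound $\E e^{f-\E f}$ in terms of $\E e^{r|\nabla f|^2}$ for $r>\frac12$. In Gauss space, the endpoint is studied in \cite{CMP19,IR20}, and \cite{IR20} shows that the borderline growth is $e^{t^2/2}/t$. Our threshold is lower because we compare two measures that both satisfy an LSI. The use of an LSI to analyze score matching appears in \cite{KHR22}. Lower bounds for other inexact oracles are given in \cite{CCDR26} (stochastic gradients) and \cite{XP26} (diffusion scores).

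\textbf{Preliminaries.}
We write $|\cdot|$ for the Euclidean norm and $\norm{u}_\rho:=(\E_\rho|u|^2)^{1/2}$, and identify distributions with their densities. A \emph{target} is a positive density $\pi$ on $\R^d$ with Lipschitz score that satisfies the $1$-LSI: $\Ent_\pi(\varphi^2)\le2\norm{\nabla\varphi}_\pi^2$ for locally Lipschitz $\varphi\in L^2(\pi)$. Taking $\varphi=\sqrt{\rho/\pi}$, this reads
\begin{equation}\label{eq:lsi}
2\KL(\rho\|\pi)\le\norm{\nabla\log(\rho/\pi)}_\rho^2 .
\end{equation}
We use the following standard facts about a target $\pi$ (see Chapter 5 of \cite{BGL14}). It has finite moments of all orders. It satisfies the Poincar\'e inequality $\Var_\pi\varphi\le\norm{\nabla\varphi}_\pi^2$ and Talagrand's inequality $W_2^2(\rho,\pi)\le2\KL(\rho\|\pi)$ \cite{OV00}. The semigroup $P_h$ of $\mathrm{d}Y_t=s_\pi(Y_t)\dd t+\sqrt2\dd W_t$ is hypercontractive: it contracts $L^p(\pi)$ into $L^q(\pi)$ when $p>1$ and $q-1=e^{2h}(p-1)$ \cite{Gro75}. We also use the Donsker--Varadhan inequality
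\begin{equation}\label{eq:dv}
\E_\rho\varphi-\log\E_\pi e^\varphi\le\KL(\rho\|\pi).
\end{equation}
It holds for any two distributions, and the supremum of the left side over bounded $\varphi$ is $\KL(\rho\|\pi)$.

\begin{definition}[$\Phi$ error]\label{def:error}
A \emph{gauge} is a continuous, strictly increasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$. Its \emph{deficit} is $g(t):=\frac{t^2}2-\log\Phi(t)$. For Borel $s:\R^d\to\R^d$, the pair $(s,\pi)$ has \emph{$\eps$-$\Phi$ error} if
\[\E_\pi\Phi(|s-s_\pi|)\le\Phi(\eps).\]
\end{definition}

The $L^p$ and $(\beta,r)$-MGF errors of \cite{GTYZ26} are the cases $\Phi(t)=t^p$ and $\Phi_{\beta,r}(t):=e^{rt^\beta}-1$.

\begin{definition}[Minimax bias]\label{def:bias}
For $L\ge1$ and $D\ge0$, a \emph{$(d,L,D)$-instance} is a pair $(s,\pi)$ with $\eps$-$\Phi$ error, where $\pi$ is a target on $\R^d$, $s_\pi$ is $L$-Lipschitz, and $|s_\pi(0)|\le D$. A \emph{sampler} $\mathcal A$ knows $(\Phi,\eps,d,L,D)$, makes adaptive randomized queries to $s$, and almost surely halts with a point of $\R^d$. Its computation is unrestricted. Let
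\[\Bias_\Phi(\eps):=\sup_{d,L,D}\ \inf_{\mathcal A}\ \sup_{(d,L,D)\text{-instances }(s,\pi)}\TV(\mathrm{Law}(\mathcal A^s),\pi).\]
We call $\Phi$ \emph{tractable} if $\Bias_\Phi(\eps)\to0$ as $\eps\to0$. We call it \emph{polynomially tractable} if for every $\delta>0$ there is an $\eps>0$ for which error $\delta$ is achievable with $\mathrm{poly}(d,L,D)$ queries.
\end{definition}

The parameter $D$ plays the role of the initial divergence in \cite{YW26}: it may affect the number of queries, but not the accuracy required of $s$. Revealing $L$ and $D$ only strengthens our lower bounds, and Remark~\ref{rem:advice} shows that the tractability threshold is the same without them.

The next lemma extracts all that our upper bounds need from a gauge. Limits involving $g(t)$ are taken as $t\to\infty$.

\begin{lemma}\label{lem:gauge}
Suppose $\limsup g(t)/t<\infty$. There are $K\ge1$ and a positive function $\sigma$, depending only on $\Phi$ and with $\sigma(\eps)\to0$ as $\eps\to0$, such that the following holds. If $\Phi(\eps)\le\frac12$ and $(s,\pi)$ has $\eps$-$\Phi$ error, then $\norm{s-s_\pi}_\pi\le\sigma(\eps)$ and
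\begin{equation}\label{eq:transfer}
\norm{s-s_\pi}_\rho\le\sqrt{2\KL(\rho\|\pi)}+K\qquad\text{for every distribution }\rho .
\end{equation}
If also $\limsup g(t)<\infty$, then $\eps$-$\Phi$ error implies $\eps'$-$\Phi_{2,1/2}$ error, where $\eps'=\eps'(\eps)\to0$ as $\eps\to0$.
\end{lemma}
\begin{proof}
For each $\tau>0$, the constant $C_\tau:=\sup_{t\ge\tau}t^2/\Phi(t)$ is finite, and $\norm{s-s_\pi}_\pi^2\le\tau^2+C_\tau\Phi(\eps)$. Let $\sigma(\eps)^2$ be the infimum of this bound over $\tau$. It is at least $\eps^2$ and tends to $0$. The same argument with $e^{t^2/2}-1$ in place of $t^2$ proves the last claim.

Next, choose $K_0>0$ such that $g(t)\le K_0t/2$ for all $t\ge K_0$. For such $t$,
\[\tfrac12(t-K_0)^2\le\tfrac12t^2-\tfrac12K_0t\le\log\Phi(t).\]
Thus $w:=(|s-s_\pi|-K_0)_+$ satisfies $\E_\pi e^{w^2/2}\le1+\Phi(\eps)\le e^{1/2}$. By \eqref{eq:dv}, $\norm w_\rho^2\le2\KL(\rho\|\pi)+1$, which gives \eqref{eq:transfer} with $K=K_0+1$.
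\end{proof}

\section{Lower Bounds}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.8]
\draw[->,gray] (-2.8,0)--(14.9,0) node[right,black] {$x$};
\foreach \c/\lab in {0/0,6/R,12/2R}{
  \draw[blue!60,thick] plot[smooth,domain=-2:2,samples=50] ({\x+\c},{1.7*exp(-2*(\x)*(\x))});
  \draw[red!70,dashed,thick] ({\c-1.8},1.8)--({\c+1.8},-1.8);
  \draw[very thick] ({\c-2.6},0)--({\c-1.6},0)--({\c-0.8},0.8)--({\c+0.8},-0.8)--({\c+1.6},0)--({\c+2.6},0);
  \node[blue!60] at (\c,2.15) {\small $\Nor(\lab,1)$};
}
\draw[very thick] (2.6,0)--(3.4,0) (8.6,0)--(9.4,0);
\node at (3,0.4) {$s$};
\end{tikzpicture}
\caption{The field $s$ follows each true score (dashed) near its mean and vanishes in between. Its error at distance $t$ from any mean is at most $t+M$.}
\label{fig:example}
\end{figure}

Our first two examples use a truncation of the identity map. For $M>0$, define $v_M:\R^d\to\R^d$ by $v_M(0)=0$ and $v_M(x):=\min\{|x|,(2M-|x|)_+\}\,x/|x|$. This is a gradient field. It is $1$-Lipschitz, since the radial and tangential eigenvalues of its Jacobian lie in $[-1,1]$. Moreover,
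\begin{equation}\label{eq:v}
|v_M(x)|\le M\,\ind_{|x|<2M},\qquad|x-v_M(x)|\le|x|\,\ind_{|x|>M}.
\end{equation}

\begin{proposition}\label{prop:impossible}
Suppose $g(t)/t\to\infty$, and fix $\eps>0$ and $d\ge1$. For every sufficiently large $R$, there is a single $1$-Lipschitz gradient field $s$ such that $(s,\Nor(jRe_1,I_d))$ has $\eps$-$\Phi$ error for all $j\in\mathbb Z$. Consequently, $\Bias_\Phi(\eps)=1$.
\end{proposition}
\begin{proof}
It is enough to treat $d=1$, as we can use the exact score in the other coordinates. Let $Z\sim\Nor(0,1)$. For every $M\ge0$,
\[\Phi(t+M)e^{-t^2/2}=\exp\left(Mt+\tfrac{M^2}2-g(t+M)\right)\]
is integrable at infinity, so $\E\Phi(|Z|+M)<\infty$. We can therefore choose $M$ so that the first bound below holds, and then the second holds for all large $R\ge4M$:
\[\E\left[\Phi(|Z|)\ind_{|Z|>M}\right]\le\tfrac12\Phi(\eps),\qquad\E\left[\Phi(|Z|+M)\ind_{|Z|>R/2}\right]\le\tfrac12\Phi(\eps).\]
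Define $s(x):=-\sum_{j\in\mathbb Z}v_M(x-jR)$. At most one summand is nonzero at each point, so $s$ is $1$-Lipschitz and $|s|\le M$. By \eqref{eq:v}, the error $|s(x)+x|$ is at most $|x|\ind_{|x|>M}$ when $|x|\le R/2$, and at most $|x|+M$ everywhere. Hence $(s,\Nor(0,1))$ has $\eps$-$\Phi$ error. By periodicity, so does $(s,\Nor(jR,1))$ for each $j$.

Now take $L=1$ and $D=nR$. A sampler has the same output law on the instances $j=1,\dots,n$. This law gives mass at most $1/n$ to one of the disjoint intervals $(jR-\frac R2,jR+\frac R2)$. Its error on that instance is at least $\Pr[|Z|<R/2]-1/n$, which tends to $1$ as $R,n\to\infty$.
\end{proof}

A much smaller deficit still lets the oracle vanish outside one ball, which the sampler must then find.

\begin{proposition}\label{prop:queries}
Suppose $g(t)/\log t\to\infty$. For every $\eps>0$ and $d\ge1$ there is an $M$ such that, for all $D>0$, any sampler with at most $N$ queries and error at most $\frac12$ on $(d,1,D)$-instances has
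\[N+1\ge\frac7{16}\left(\frac D{2M}\right)^d.\]
This holds even if $s$ is promised to be a $1$-Lipschitz gradient field.
\end{proposition}
\begin{proof}
Let $Z\sim\Nor(0,I_d)$. The density of $|Z|$ is at most $t^{d-1}e^{-t^2/2}$, so we can choose $M\ge2\sqrt d$ with
\begin{equation}\label{eq:M}
\E\left[\Phi(|Z|)\ind_{|Z|>M}\right]\le\int_M^\infty t^{d-1}e^{-g(t)}\dd t\le\Phi(\eps).
\end{equation}
For $|m|\le D$, let $\pi_m:=\Nor(m,I_d)$ and $s_m(x):=-v_M(x-m)$. By \eqref{eq:v} and \eqref{eq:M}, this is a $(d,1,D)$-instance. Let $B_m$ be the ball of radius $2M$ about $m$. Markov's inequality gives $\pi_m(B_m)\ge\frac{15}{16}$.

Draw $m$ uniformly from the ball of radius $D$, and run the sampler for at most $N$ queries on the zero field. Its queries and output form at most $N+1$ points that are independent of $m$. Except with probability $(N+1)(2M/D)^d$, they all miss $B_m$. In that case the run on $s_m$ with the same randomness is identical. So for some $m$, the output on $s_m$ lies in $B_m$ with probability at most $(N+1)(2M/D)^d$. This probability must be at least $\frac{15}{16}-\frac12$.
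\end{proof}

The last example gives the leading constant in the bias. It perturbs the weights of a symmetric double well. We estimate the LSI constant by the usual decomposition into wells (cf.\ \cite{CM10,MS14}).

\begin{proposition}\label{prop:constant}
For every $r>0$, we have $\liminf_{\eps\to0}\Bias_{\Phi_{2,r}}(\eps)/\eps\ge\frac12$.
\end{proposition}
\begin{proof}
For large $a$, let $p:=\frac12\Nor(-a,1)+\frac12\Nor(a,1)$, which has a Lipschitz score. Let $p_\pm$ be $p$ conditioned on $\pm x>0$. By Fubini's theorem,
\[\ell(\varphi):=\E_{p_+}\varphi-\E_{p_-}\varphi=\E_p[\varphi'w],\qquad w(x):=\frac2{p(x)}\int_{|x|}^\infty p(y)\dd y.\]
The function $w$ is bounded, so $T:=\norm w_p$ is finite. Also $T\to\infty$ as $a\to\infty$, because on $[-1,1]$ we have $w^2p\ge1/(4p)$ and $p\to0$ uniformly.

On $x>0$, we have $p_+\propto e^{-(x-a)^2/2}(1+e^{-2ax})$, and the last factor lies in $[1,2]$. A $1$-strongly log-concave density on an interval satisfies the $1$-LSI (Bakry--\'Emery). Reweighting by a factor in $[1,c]$ multiplies the right side of the LSI by at most $c$ (Holley--Stroock); see \cite{BGL14} for both facts. Thus $\Ent_{p_\pm}(\varphi^2)\le4\norm{\varphi'}_{p_\pm}^2$ and $\Var_{p_\pm}\varphi\le2\norm{\varphi'}_{p_\pm}^2$. The chain rule for entropy and the two-point LSI \cite{Gro75} give
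\begin{align*}
\Ent_p(\varphi^2)&\le4\norm{\varphi'}_p^2+\tfrac12\left(\norm\varphi_{p_+}-\norm\varphi_{p_-}\right)^2\\
&\le4\norm{\varphi'}_p^2+\tfrac12\left(\ell(\varphi)^2+\Var_{p_+}\varphi+\Var_{p_-}\varphi\right)\le2\left(\tfrac{T^2}4+3\right)\norm{\varphi'}_p^2 .
\end{align*}
Let $S:=\frac T2+2$, and let $q$ be the law of $X/S$ for $X\sim p$. Since $S^2>\frac{T^2}4+3$, the density $q$ satisfies an LSI with a constant strictly better than that required of a target.

Fix $\varphi$ with $\varphi'\in C_c^\infty(\R)$, $\norm{\varphi'}_p=1$, and $\ell(\varphi)\ge T-1$. Set
\[u(y):=\varphi(Sy)/S,\qquad\theta:=(1-1/T)\eps,\qquad\pi_\pm\propto e^{\pm\theta u}q,\qquad s:=s_q.\]
Keep $a$ fixed and let $\eps\to0$. Since $u,u',u''$ are bounded, both $\pi_\pm$ are eventually targets, with common bounds $L$ and $D$. Since $\norm{u'}_q=1$, we eventually have
\[\E_{\pi_\pm}\Phi_{2,r}(|s-s_{\pi_\pm}|)=(1+o(1))r\theta^2\le\Phi_{2,r}(\eps).\]
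Finally, $\pi_\pm(y>0)=\frac12\pm\frac{\theta\ell(\varphi)}{4S}+O(\theta^2)$. The two instances share an oracle, so the $\liminf$ in the statement is at least $(1-\frac1T)\frac{T-1}{2T+8}$. Taking $a\to\infty$ finishes the proof.
\end{proof}

\section{Upper Bounds}

In a $(d,L,D)$-instance, $s_\pi(x)$ lies in the ball of radius $D+L|x|$ about the origin. Projecting $s(x)$ onto this ball cannot increase its error. Our samplers do so, and we assume in analyzing them that
\begin{equation}\label{eq:growth}
|s(x)|\le D+L|x|.
\end{equation}

\textbf{Critical sub-Gaussian error.}
Consider the inexact Langevin algorithm
\begin{equation}\label{eq:ila}
X_{k+1}=X_k+hs(X_k)+\sqrt{2h}\,\xi_k,\qquad X_0,\xi_0,\xi_1,\dots\ \text{i.i.d. }\Nor(0,I_d).
\end{equation}
The analysis in \cite{YW26} controls the score error by \eqref{eq:dv} and absorbs it into the contraction of $\KL$. At $r=\frac12$, the error uses up the entire contraction. However, the slack in \eqref{eq:dv} is itself a divergence, from the iterate to a small tilt of $\pi$. We bound its average over the iterations, using averaged iterates as in \cite{DMM19}. This needs a one-step bound with sharp first-order constants.

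\begin{lemma}\label{lem:step}
Let $\rho_k:=\mathrm{Law}(X_k)$ and $H_k:=\KL(\rho_k\|\pi)$. For an independent Brownian motion $W$,
\[H_{k+1}\le e^{-h}H_k+\frac12\int_0^h\E\left|s(X_k)-s_\pi\big(X_k+ts(X_k)+\sqrt2W_t\big)\right|^2\dd t.\]
\end{lemma}
\begin{proof}
Let $Q_x:=\Nor(x+hs(x),2hI_d)$. As $s_\pi$ is Lipschitz, Girsanov's theorem and data processing give
\[\KL(Q_x\|P_h(x,\cdot))\le\kappa(x):=\frac14\int_0^h\E\left|s(x)-s_\pi\big(x+ts(x)+\sqrt2W_t\big)\right|^2\dd t.\]
Take $p:=1+e^{-h}$ and $q:=1+e^h$, so that $q-1=e^{2h}(p-1)$ and $p/q=e^{-h}$. For bounded $\varphi$, two applications of \eqref{eq:dv} followed by hypercontractivity give
\begin{align*}
\E_{\rho_{k+1}}\varphi&\le p\,\E_{\rho_k}\kappa+p\,\E_{\rho_k}\log P_he^{\varphi/p}\\
&\le p\,\E_{\rho_k}\kappa+\tfrac pqH_k+p\log\norm{P_he^{\varphi/p}}_{L^q(\pi)}\le2\,\E_{\rho_k}\kappa+e^{-h}H_k+\log\E_\pi e^\varphi.
\end{align*}
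Subtract the last term and take the supremum over $\varphi$.
\end{proof}

\begin{proposition}\label{prop:langevin}
Let $\eps,\delta\in(0,1]$, let $(s,\pi)$ be a $(d,L,D)$-instance with $\eps$-$\Phi_{2,1/2}$ error, and let $B:=D+2L\sqrt d$. There are $h$ and $N=O(dL^2B^4\delta^{-8})$, depending only on $(d,L,D,\delta)$, such that a uniformly random iterate among $X_0,\dots,X_{N-1}$ in \eqref{eq:ila} has $\TV$ error at most $\frac\eps2+\frac{\eps^2}2+\delta$.
\end{proposition}
\begin{proof}
Set
\[U:=\frac{3B}\delta,\qquad\zeta:=\frac{\delta^2}{3U},\qquad h:=\frac{\delta^4}{50dL^2U^2},\qquad N:=\left\lceil\frac{B^2}{\delta^2h}\right\rceil.\]
Define the probability density $\mu:=\Lambda^{-1}e^{|s-s_\pi|^2/2}\pi$, whose normalizer satisfies $1\le\Lambda\le e^{\eps^2/2}$. Since $\mu\ge\pi/\Lambda$, we have $\TV(\mu,\pi)\le1-1/\Lambda\le\eps^2/2$. Let $a_k:=\norm{s-s_\pi}_{\rho_k}$. If $H_k$ is finite, then so is $a_k$ by \eqref{eq:dv}, and
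\begin{equation}\label{eq:slack}
\tfrac12a_k^2-H_k=\log\Lambda-\KL(\rho_k\|\mu)\le\tfrac12\eps^2-\KL(\rho_k\|\mu).
\end{equation}

We show by induction that $2H_k\le B^2+3kh$ for $k\le N$. For $k=0$, \eqref{eq:lsi} gives $2H_0\le\E|X_0+s_\pi(X_0)|^2\le B^2$. Suppose the claim holds for some $k<N$. As $Nh\le2B^2/\delta^2$, we have $2H_k\le U^2$, and then $a_k\le2U$ by \eqref{eq:slack}. Talagrand's inequality gives
\[(\E|X_k|^2)^{1/2}\le\sqrt d+W_2(\rho_0,\pi)+W_2(\pi,\rho_k)\le\sqrt d+B+U\le2U,\]
so $\norm s_{\rho_k}\le3LU$ by \eqref{eq:growth}. Since $L(3LUh+\sqrt{2dh})\le\zeta$, the integrand in Lemma~\ref{lem:step} is at most $(a_k+\zeta)^2$. Using $e^{-h}\le1-h+h^2/2$ and \eqref{eq:slack},
\begin{equation}\label{eq:descent}
\frac{H_{k+1}-H_k}h\le\frac{a_k^2}2-H_k+2U\zeta+\frac{\zeta^2}2+\frac{hU^2}4\le\frac{\eps^2}2+\delta^2-\KL(\rho_k\|\mu).
\end{equation}
The right side is at most $\frac32$, which completes the induction.

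Let $\bar\rho:=\frac1N\sum_{k<N}\rho_k$. Averaging \eqref{eq:descent} and using convexity of $\KL$,
\[\KL(\bar\rho\|\mu)\le\frac{H_0}{Nh}+\frac{\eps^2}2+\delta^2\le\frac{\eps^2}2+2\delta^2.\]
Pinsker's inequality gives $\TV(\bar\rho,\mu)\le\frac\eps2+\delta$, and the triangle inequality finishes the proof.
\end{proof}

\textbf{Linear deficit.}
We now assume only \eqref{eq:transfer}. Suppose that $s$ also fits a second target $\nu$, far from $\pi$. Then \eqref{eq:transfer} forces the LSI for $\pi$ to be nearly tight at every bounded tilt of $\nu$. We show that tilting $\nu$ toward $\pi$ produces a contradiction. Throughout, $C:=4\cdot10^6$.

\begin{lemma}\label{lem:rigid}
Let $\pi,\nu$ be targets on $\R^d$, and suppose $(s,\pi)$ satisfies \eqref{eq:transfer} with $K\ge1$. If $\norm{s-s_\nu}_\nu\le e^{-CK^2}$, then $\KL(\nu\|\pi)\le CK^2$.
\end{lemma}
\begin{proof}
Let $f:=\log(\nu/\pi)$. Its gradient is Lipschitz, so $f$ and $|\nabla f|$ have all moments under $\nu$. Set
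\[R:=\sqrt{2\KL(\nu\|\pi)}=\sqrt{2\E_\nu f},\qquad\lambda:=70K,\qquad A:=9\lambda.\]
Since $\frac12(36\lambda)^2\le CK^2$, it suffices to derive a contradiction from $R\ge36\lambda$. For $t\in[0,2\lambda]$, define
\[F:=\frac{\E_\nu f-f}R,\qquad G:=\min\{F,A\},\qquad\psi(t):=\log\E_\nu e^{tG},\qquad\nu_t:=e^{tG-\psi(t)}\nu.\]

\emph{Step 1: the LSI for $\pi$ is nearly tight at each $\nu_t$.}
We have $\nabla f=(s-s_\pi)-(s-s_\nu)$, so \eqref{eq:transfer} gives $\norm{\nabla f}_\nu\le R+K+1\le2R$. The Poincar\'e inequality for $\nu$ then gives $\norm F_\nu\le2$. As $-|F|\le G\le F$, we get $-2\le\E_\nu G\le0$, and Jensen's inequality gives $\psi(t)\ge-2t$. Hence
\[\nu_t/\nu\le e^{t(A+2)}\le e^{20\lambda^2}.\]
It follows that $\KL(\nu_t\|\nu)\le20\lambda^2$ and $\norm{s-s_\nu}_{\nu_t}\le e^{10\lambda^2-CK^2}\le1$. Also, $\nu_t/\nu$ is a nonincreasing function of $f$, so $\E_{\nu_t}f\le\E_\nu f$. Thus $b_t:=\sqrt{2\KL(\nu_t\|\pi)}$ satisfies
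\[b_t^2=2\KL(\nu_t\|\nu)+2\E_{\nu_t}f\le40\lambda^2+R^2.\]
Applying \eqref{eq:transfer} to $\nu_t$, we obtain
\begin{equation}\label{eq:tight}
\norm{\nabla f}_{\nu_t}\le b_t+2K\le2R .
\end{equation}

\emph{Step 2: the truncation is rarely active.}
We use Herbst's argument. By \eqref{eq:tight}, $\norm{\nabla G}_{\nu_t}\le2$, so the LSI for $\nu$ gives
\[t\psi'(t)-\psi(t)=\KL(\nu_t\|\nu)\le2t^2.\]
That is, $(\psi(t)/t)'\le2$. Since $\psi(t)/t\to\E_\nu G\le0$ as $t\downarrow0$, we get $\psi(t)\le2t^2$ on $[0,2\lambda]$. Write $\rho:=\nu_\lambda$. By Markov's inequality,
\begin{equation}\label{eq:mass}
\rho(F>A-1)=\rho(G>A-1)\le e^{\psi(2\lambda)-\psi(\lambda)-\lambda(A-1)}\le e^{3\lambda-\lambda^2}\le\tfrac12 .
\end{equation}

\emph{Step 3: an upper bound on the energy below the truncation.}
Let $I:=\norm{\nabla f}_\rho^2$ and $J:=\E_\rho[|\nabla f|^2\ind_{F<A}]$. Almost everywhere,
\begin{equation}\label{eq:grad}
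\nabla\log(\rho/\pi)=\left(1-\tfrac\lambda R\ind_{F<A}\right)\nabla f.
\end{equation}
As $\lambda\le R$, the LSI for $\pi$ gives $b_\lambda^2\le I-\frac\lambda RJ$. Together with \eqref{eq:tight}, this yields
\[\frac\lambda RJ\le(\sqrt I-b_\lambda)(\sqrt I+b_\lambda)\le2K\cdot4R,\qquad\text{so}\qquad J\le\frac8{70}R^2<\frac{R^2}8 .\]

\emph{Step 4: a lower bound on the same energy.}
Let $\chi:=\min\{1,(A-F)_+\}$ and $\rho':=\chi^2\rho/\E_\rho\chi^2$. By \eqref{eq:mass}, $\E_\rho\chi^2\ge\frac12$. On $\{F<A\}$ we have $f>\frac{R^2}2-AR\ge\frac{R^2}4$, so
\[\pi(F<A)=\E_\nu[e^{-f}\ind_{F<A}]\le e^{-R^2/4}.\]
Since $\rho'$ is concentrated on this set, $\KL(\rho'\|\pi)\ge R^2/4$. Now apply the LSI for $\pi$ to $\rho'$. Using \eqref{eq:grad} and $|\nabla\chi|\le R^{-1}|\nabla f|\ind_{F<A}$ almost everywhere,
\[\frac{R^2}2\le\frac{\E_\rho|2\nabla\chi+\chi\nabla\log(\rho/\pi)|^2}{\E_\rho\chi^2}\le2\left(1+\frac2R\right)^2J\le4J.\]
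This contradicts Step 3.
\end{proof}

Once the two targets are known to overlap, the Poincar\'e inequality forces them to be close.

\begin{proposition}\label{prop:stable}
Let $\pi,\nu$ be targets on $\R^d$, and suppose $(s,\pi)$ satisfies \eqref{eq:transfer} with $K\ge1$. If
\[\eta:=\norm{s-s_\pi}_\pi+\norm{s-s_\nu}_\nu\le e^{-CK^2},\]
then $\TV(\pi,\nu)\le\eta$.
\end{proposition}
\begin{proof}
Let $f:=\log(\nu/\pi)$, and define
\[u:=\frac\nu{\pi+\nu},\qquad m:=\int\frac{\pi\nu}{\pi+\nu},\qquad\Delta:=1-2m=\frac12\int\frac{(\pi-\nu)^2}{\pi+\nu}.\]
By Cauchy--Schwarz, $\TV(\pi,\nu)^2\le\Delta$. Direct calculation gives $\E_\pi u=\E_\nu(1-u)=m$ and $\E_\pi u^2+\E_\nu(1-u)^2=m$. Hence $\Var_\pi u+\Var_\nu u=m-2m^2=\frac12\Delta(1-\Delta)$.

Next, $\nabla u=u(1-u)\nabla f$, where $u(1-u)\le\frac14$ and $u(1-u)(\pi+\nu)\le\min\{\pi,\nu\}$. The Poincar\'e inequalities for $\pi$ and $\nu$ give
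\begin{equation}\label{eq:dichotomy}
\frac12\Delta(1-\Delta)\le\int|\nabla u|^2(\pi+\nu)\le\frac14\int|s_\nu-s_\pi|^2\min\{\pi,\nu\}\le\frac{\eta^2}4 .
\end{equation}
It remains to exclude $\Delta$ near $1$. By Jensen's inequality, applied twice,
\[m=\E_\nu\frac1{1+e^f}\ge\exp\left(-\E_\nu f-\E_\nu\log(1+e^{-f})\right)\ge\frac12e^{-\KL(\nu\|\pi)}.\]
So $1-\Delta\ge e^{-CK^2}$ by Lemma~\ref{lem:rigid}, and \eqref{eq:dichotomy} gives $\Delta\le\frac12\eta^2e^{CK^2}\le\frac12$. A second use of \eqref{eq:dichotomy} gives $\Delta\le\eta^2$.
\end{proof}

\begin{corollary}\label{cor:tractable}
If $\limsup g(t)/t<\infty$, then $\Bias_\Phi(\eps)\le4\sigma(\eps)$ for all sufficiently small $\eps$, with $\sigma$ as in Lemma~\ref{lem:gauge}.
\end{corollary}
\begin{proof}
Take $\eps$ so small that $\Phi(\eps)\le\frac12$ and $\sigma:=\sigma(\eps)\le\frac13e^{-CK^2}$. The sampler searches for a target $\nu$ with a small value of $\mathcal F(\nu):=\norm{s-s_\nu}_\nu^2$.

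Embed the targets on $\R^d$ in the separable space $L^2(\R^d;\R^{1+d})$ by $\nu\mapsto((1+|x|)\sqrt\nu,\sqrt\nu\,s_\nu)$. Fix a sequence of targets $\nu^{(1)},\nu^{(2)},\dots$ that is dense in the image and lists each of its terms infinitely often. This sequence does not depend on $s$. By \eqref{eq:growth}, $\mathcal F(\nu)=\int|\sqrt\nu\,s-\sqrt\nu\,s_\nu|^2$ is continuous in this embedding. Since $\mathcal F(\pi)\le\sigma^2$, infinitely many $j$ have $\mathcal F(\nu^{(j)})\le2\sigma^2$.

At stage $j$, the sampler queries $s$ at independent draws from $\nu^{(j)}$ and estimates $\mathcal F(\nu^{(j)})$ by the sample mean. The bound \eqref{eq:growth} gives a known, finite bound on the variance. So finitely many queries achieve accuracy $\sigma^2$ with failure probability at most $2^{-j}\sigma$. If the estimate is at most $3\sigma^2$, the sampler halts and returns a fresh draw from $\nu^{(j)}$.

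This procedure halts almost surely. Except with probability $\sigma$, the selected target has $\mathcal F\le4\sigma^2$. It is then within $\TV$ distance $3\sigma$ of $\pi$, by Lemma~\ref{lem:gauge} and Proposition~\ref{prop:stable}.
\end{proof}

We can now state the full result.

\begin{theorem}\label{thm:full}
Let $\Phi$ be a gauge with deficit $g(t)=\frac{t^2}2-\log\Phi(t)$.
\begin{enumerate}
\item If $g(t)/t\to\infty$, then $\Bias_\Phi(\eps)=1$ for every $\eps>0$. This holds in each dimension, already for Gaussians with identity covariance and $1$-Lipschitz gradient fields $s$.
\item If $\limsup g(t)/t<\infty$, then $\Phi$ is tractable.
\item If $\limsup g(t)<\infty$, then $\Phi$ is polynomially tractable. If $g(t)/\log t\to\infty$, it is not.
\item For sub-Gaussian error,
\[\Bias_{\Phi_{2,r}}(\eps)=\begin{cases}1\ \text{ for every }\eps>0,&\text{if }r<\frac12,\\[2pt](\frac12+o(1))\,\eps\ \text{ as }\eps\to0,&\text{if }r\ge\frac12.\end{cases}\]
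\end{enumerate}
In particular, whenever $g(t)/t$ has a limit in $[-\infty,+\infty]$, the gauge is tractable if and only if that limit is not $+\infty$.
\end{theorem}
\begin{proof}
Item 1 is Proposition~\ref{prop:impossible}, and item 2 is Corollary~\ref{cor:tractable}. The first half of item 3 follows from the last claim of Lemma~\ref{lem:gauge} and Proposition~\ref{prop:langevin}. For the second half, apply Proposition~\ref{prop:queries} with $d$ larger than the degree of a proposed polynomial, and let $D\to\infty$.

For item 4, the deficit of $\Phi_{2,r}$ is $(\frac12-r)t^2+o(1)$, so item 1 covers $r<\frac12$. For $r\ge\frac12$, Jensen's inequality shows that $\eps$-$\Phi_{2,r}$ error implies $\eps$-$\Phi_{2,1/2}$ error. Taking $\delta\to0$ in Proposition~\ref{prop:langevin} bounds the bias by $\frac\eps2+\frac{\eps^2}2$, and Proposition~\ref{prop:constant} gives the matching lower bound.
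\end{proof}

Item 1 contains every case of the main theorem of \cite{GTYZ26}. By rescaling, the sub-Gaussian threshold under an $\alpha$-LSI is $r=\frac1{2\alpha}$, and the bias at or above it is $(\frac12+o(1))\eps/\sqrt\alpha$.

For an example of the intermediate regime, take $\Phi(t)=e^{-t}(e^{t^2/2}-1)$. Since $t^2/\Phi(t)$ is bounded, Corollary~\ref{cor:tractable} gives bias $O(\eps)$. On the other hand $g(t)\ge t$, so the integral in \eqref{eq:M} is at most $2^d\,\Gamma(d)\,e^{-M/2}$. For $\eps\le1$, Proposition~\ref{prop:queries} therefore forces $\Omega(2^d)$ queries already for $L=1$ and $D=4M=O(d\log(2d)+\log(1/\eps))$.

\begin{remark}\label{rem:advice}
The tractability threshold does not depend on the sampler knowing $L$ and $D$. Proposition~\ref{prop:impossible} uses a single field, so it applies even to a rule that sees all of $s$. In the setting of item 2, such a rule can return any target $\nu$ with $\norm{s-s_\nu}_\nu\le\sigma(\eps)$, by Proposition~\ref{prop:stable}. If $s$ has a known Lipschitz constant, then one query at the origin supplies a bound of the form \eqref{eq:growth}, and Corollary~\ref{cor:tractable} gives a finite-query sampler that needs no information on the location of $\pi$.
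\end{remark}

\begin{remark}
Two cases are not settled by Theorem~\ref{thm:full}. We do not classify oscillating gauges with $\liminf g(t)/t<\limsup g(t)/t=\infty$. Also, gauges such as $\Phi(t)\sim e^{t^2/2}/t^\gamma$ with $\gamma>0$ are tractable by item 2, but we do not determine whether they are polynomially tractable.
\end{remark}

\end{document}
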